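\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DL}{D^{(l)}}
\newcommand{\Th}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The $l$-modular Secrecy Function Conjecture for Large $l$: an Asymptotically Sharp Condition on the Successive Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for every $\varepsilon>0$ and all $l\ge l_0(\varepsilon)$, the $l$-modular secrecy function conjecture of Ernvall-Hyt\"onen and Sethuraman holds for every $l$-modular lattice, of any dimension $n$, that has $n$ linearly independent vectors of norm at most $(1-\varepsilon)l$. This is asymptotically sharp: for every large $l$, the conjecture fails for a lattice with $n$ independent vectors of norm at most $l+1$. We also prove the conjecture for lattices with irreducible automorphism group when $l\ge(n+4)^2$, and for all lattices of a given odd dimension when $l$ is large. The main tool is a differential inequality for theta series whose constants do not depend on the dimension.
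\end{abstract}

\section{Introduction}\label{secn_intro}

An integral lattice $\Lambda\subset\R^n$ is called \textit{$l$-modular} if its rescaled dual $\sqrt{l}\Lambda^*$ is isometric to $\Lambda$. Its determinant is then $l^{n/2}$. By the \textit{norm} of a vector we mean its squared length. The \textit{successive minimum} $\mu_j(\Lambda)$ is the least $\mu$ such that $\Lambda$ has $j$ linearly independent vectors of norm at most $\mu$. For $y>0$ we write
\[
\Theta_\Lambda(y)=\sum_{x\in\Lambda}e^{-\pi y|x|^2},\qquad \Th(y)=\Theta_\Z(y).
\]

In lattice coset coding for the Gaussian wiretap channel, the theta series controls the probability that the eavesdropper decodes correctly \cite{BO}. The \textit{secrecy function} divides the theta series of a cubic lattice of the same volume by $\Theta_\Lambda$, and its maximum is the \textit{secrecy gain}. Belfiore and Sol\'e \cite{BS} conjectured that for a unimodular lattice the maximum lies at $y=1$. Oggier, Sol\'e and Belfiore \cite{OSB} conjectured that for an $l$-modular lattice it lies at
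\[
y_0=1/\sqrt{l}.
\]
Modular lattices have accordingly been compared through the value at this one point \cite{LOS,HO}.

Ernvall-Hyt\"onen and Sethuraman \cite{EHS} disproved the second conjecture with the lattice $\Z\oplus\sqrt2\Z\oplus2\Z$. They proposed to compare $\Lambda$ with $\DL=\Z\oplus\sqrt l\Z$ instead, that is, to use
\begin{equation}\label{sf}
\Xi_l(y)=\frac{\bigl(\Th(y)\Th(ly)\bigr)^{n/2}}{\Theta_\Lambda(y)}.
\end{equation}
Their \textit{$l$-modular secrecy function conjecture}, called simply the conjecture below, asserts that $\Xi_l$ has its global maximum at $y_0$. Since $\Xi_l(y)=\Xi_l(1/(ly))$ by Poisson summation, only $y>y_0$ needs to be considered. They gave a polynomial criterion for $l=2$ and checked it on thirteen lattices. Vesalainen and Ernvall-Hyt\"onen \cite{VEH} proved the conjecture for lattices with an orthogonal basis, and gave similar criteria, under further hypotheses, for eight more values of $l$. These criteria, like those of \cite{BLY} for lattices built from codes, are applied to one known theta series at a time. The recent papers \cite{Kom,SDS} bound the values of the secrecy function for some families of unimodular lattices, which is a different question from locating its maximum.

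In this paper we prove the conjecture under a geometric hypothesis that requires no knowledge of the theta series. Every $l$-modular lattice has $\mu_n\ge\sqrt l$ by Hadamard's inequality, while the reference lattice has $\mu_n=l$. Our main result (Theorem \ref{main}) is that the conjecture holds whenever $\mu_n(\Lambda)\le(1-\varepsilon)l$ and $l\ge l_0(\varepsilon)$, where $l_0$ \textit{does not depend on the dimension}. On the other hand, for every large $l$ there is a counterexample with $\mu_n\le l+1$ (Theorem \ref{example}). Hence the least value of $\mu_n$ among all $l$-modular counterexamples, in all dimensions, is $(1+o(1))l$ as $l\to\infty$.

We also give two complements. For every $l$, the conjecture holds if $\Lambda$ has $n$ nonzero orthogonal vectors of norm at most $l/4$, or if its automorphism group is irreducible and $\mu_1\le l/4$ (Theorem \ref{explicit}). For fixed $n$ and large $l$, it can fail only if $n$ is even and $\Lambda$ contains one of finitely many lattices of rank $n/2$ (Theorem \ref{fixed}). Our results do not settle the unimodular conjecture, and their hypotheses cannot be met for small levels such as $l=2$ or $3$.

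The proofs rest on lower bounds for the second derivative of $s\mapsto\log\Theta_\Lambda(e^s)$. For $\Lambda=\Z$, its positivity is due to Faulhuber and Steinerberger \cite{FS}, and a finer study of the same derivative underlies \cite{VEH}. For a general lattice we write it as a sum of three nonnegative terms. The passage to sums and differences in this identity is the device behind Riemann's theta relations, used for lattice Gaussians by Regev and Stephens-Davidowitz \cite{RSD}. The idea of applying a Poincar\'e-type inequality to a conditional mean appears, for binary codes, in work of Reeves and Pfister \cite{RP}.

\section{The Lattice $\Lambda_l$}\label{secn_example}

We begin with the lattice that limits what can be proved. Put $p=l+2$ and $k=p^2-l$, and give $\Z^{1+k}$ the unimodular form $(m;u)\mapsto|u|^2-m^2$. The vector $w=(p;1,\dots,1)$ is primitive and has norm $-l$. Its orthogonal complement $M$ in $\Z^{1+k}$ is therefore positive definite, of rank $k$ and determinant $l$, and $M^*$ is the projection of $\Z^{1+k}$ along $w$. The projection of $(m;u)$ has norm
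\begin{equation}\label{normformula}
N(m;u)=|u|^2-m^2+\frac{(S-mp)^2}{l},\qquad S=u_1+\dots+u_k.
\end{equation}
Inner products in $M^*$ lie in $\frac1l\Z$, so $\Lambda_l=M\oplus\sqrt lM^*$ is an $l$-modular lattice of dimension $n=2k$.

\begin{theorem}\label{example}
We have $\mu_n(\Lambda_l)\le l+1$. For all sufficiently large $l$, the lattice $\Lambda_l$ satisfies $\Xi_l(2y_0)>\Xi_l(y_0)$.
\end{theorem}

\begin{proof}
The lattice $M$ contains $k-1$ independent vectors of norm $2$ with $m=0$. It also contains $(1;1^p,0^{k-p})$, of norm $l+1$. The $k$ unit vectors with $m=0$ project to independent vectors of $M^*$ of norm $1+1/l$. This proves the first claim.

Each vector of $M^*$ is the projection of exactly one $(m;u)$ with $0\le m<p$. Suppose that $m\ne0$. From $|u|^2\ge S$ and Equation \ref{normformula} we get $N(m;u)\ge m(p-m)-l/4\ge3l/4$. Subtracting $(m/p)w$ shows also that $N(m;u)\ge\sum_i(u_i-m/p)^2$. We average these two bounds, and use that a shifted theta sum over $\Z$ is at most the unshifted one. For $m=0$ we use $N\ge|u|^2$, keeping the exact value on the $2k$ vectors with $|u|=1$. This gives
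\[
\Theta_{M^*}(x)\le\Th(x)^k-2ke^{-\pi x}\bigl(1-e^{-\pi x/l}\bigr)+p\,e^{-3\pi xl/8}\,\Th(x/2)^k.
\]
Let $R(x)=\Theta_{M^*}(x)/\Th(x)^k$. Uniformly for $\sqrt l/2\le x\le2\sqrt l$, as $l\to\infty$ we have $\Th(x/2)^k\to1$ and $k(1-e^{-\pi x/l})\to\infty$. So $R(x)\le1-e^{-\pi x}$ in this range when $l$ is large. Also $R(\sqrt l)\ge\Th(\sqrt l)^{-k}\ge1-3ke^{-\pi\sqrt l}$. Hence, for large $l$,
\[
R(\sqrt l/2)\,R(2\sqrt l)\le1-e^{-\pi\sqrt l/2}<R(\sqrt l)^2.
\]
Poisson summation gives $1/\Xi_l(y)=l^{-1/2}R(1/y)R(ly)$, and the second claim follows.
\end{proof}

\section{The Curvature of a Theta Series}\label{secn_curv}

In this section $L\subset\R^n$ is any lattice of full rank. Let $X$ be the random point of $\sqrt{2\pi y}\,L$ whose probabilities are proportional to $e^{-|X|^2/2}$. We define
\begin{align*}
\Sigma_L(y)&=\E\,XX^t,\\
d_L(y)&=\tr\Sigma_L(y)=-2y\,\Theta_L'(y)/\Theta_L(y),\\
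h_L(y)&=-2y\,d_L'(y)=\Var|X|^2-2\,\E|X|^2.
\end{align*}
Thus $h_L(e^s)$ is four times the second derivative of $\log\Theta_L(e^s)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

Put $\rho_y(S)=\sum_{s\in S}e^{-\pi y|s|^2}$ and $x=X/\sqrt{2\pi y}\in L$. Poisson summation gives
\begin{equation}\label{charfn}
\E\,e^{2\pi\imath\langle u,x\rangle}=\rho_{1/y}(L^*+u)/\rho_{1/y}(L^*).
\end{equation}
Differentiating twice at $u=0$ gives the first of the following relations, and the second is a consequence:
\begin{equation}\label{duality}
\Sigma_L(y)+\Sigma_{L^*}(1/y)=I,\qquad h_L(y)=h_{L^*}(1/y).
\end{equation}
In particular $0\preceq\Sigma_L(y)\preceq I$.

\begin{lemma}[Regev and Stephens-Davidowitz]\label{rsd}
The Hessian of $u\mapsto\log\rho_y(L+u)$ at any point is $\succeq$ its value at $0$. Equivalently, the covariance matrix of the distribution with weights $e^{-\pi y|x|^2}$ on a coset of $L$ is $\succeq$ the one on $L$.
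\end{lemma}

\begin{proof}
By \cite[Theorem 2.1]{RSD},
\[
\rho_y(L+u)^2\rho_y(L+v)^2\le\rho_y(L)^2\rho_y(L+u+v)\rho_y(L+u-v).
\]
Take logarithms and expand to second order in $v$.
\end{proof}

\begin{proposition}\label{curv}
Let $y>0$.
\begin{itemize}
\item[(a)] We have $\Sigma_L(2y)\preceq\Sigma_L(y)$ and $h_L(y)\ge\tr\bigl[\Sigma_L(2y)(I-\Sigma_L(y))\bigr]\ge0$. In particular, $d_L$ is nonincreasing.
\item[(b)] If $v_1,\dots,v_m$ are nonzero vectors of $L^*$ of norm at most $\beta$, and $e_1,\dots,e_m$ are any orthonormal vectors, then
\[
h_L(y)\ge\frac12\,e^{-\pi\beta/y}\sum_{i=1}^m\frac{\langle e_i,\Sigma_L(y)v_i\rangle^2}{|v_i|^2}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{app_curv}. The idea is that $h_L$ dominates the deficit in the Gaussian Poincar\'e inequality for a certain periodic vector field. The deficit measures the distance from a linear map, and a short period keeps the field away from every linear map that does not annihilate that period.
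\end{proof}

To use part (b), we must know that $\Sigma_L(y)$ does not nearly annihilate the short dual vectors. These may be far from orthogonal, so we argue through entropy.

\begin{lemma}\label{entropy}
Let $v_1,\dots,v_n\in L^*$ be linearly independent. Let $b_1,\dots,b_n$ be the lengths of the Gram--Schmidt vectors of the sequence $(\Sigma_L(y)/y)^{1/2}v_i$. Then
\[
\log\Theta_L(y)+\frac12d_L(y)\le\sum_{i=1}^n\min\Bigl\{2b_i,\ \frac12\log(3b_i^2+2)\Bigr\}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app_entropy}.
\end{proof}

\begin{theorem}\label{diffineq}
If $L\subset\R^n$ is a lattice of full rank with $\mu_n(L^*)\le\beta$, then for all $y>0$,
\[
\frac{h_L(y)}{n}\ge\frac1{512}\Bigl(\frac y\beta\Bigr)^2e^{-\pi\beta/y}\Bigl(\frac{d_L(y)}n\Bigr)^4.
\]
\end{theorem}

\begin{proof}
Write $\Sigma=\Sigma_L(y)$ and $d=d_L(y)$. Let the columns of $V$ be independent vectors $v_1,\dots,v_n\in L^*$ of norm at most $\beta$. Let $\|A\|_1$ denote the sum of the singular values of $A$, which is the maximum of $\tr U^tA$ over orthogonal matrices $U$.

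Taking for $U$ the Gram--Schmidt basis of Lemma \ref{entropy}, and using $\Theta_L\ge1$, we find
\[
\|\Sigma^{1/2}V\|_1\ge\sqrt y\sum_ib_i\ge\sqrt y\,d/4.
\]
H\"older's inequality for singular values \cite{Bha} says that $\sum_js_j(AB)^{1/2}\le\|A\|_1^{1/2}\|B\|_1^{1/2}$. With $A=V^t$ and $B=\Sigma V$ it gives $\|\Sigma^{1/2}V\|_1^2\le\|V\|_1\|\Sigma V\|_1$. Since $\|V\|_1\le n\sqrt\beta$, we obtain
\[
\|\Sigma V\|_1\ge\frac{yd^2}{16n\sqrt\beta}.
\]
Now choose orthonormal $e_i$ with $\sum_i\langle e_i,\Sigma v_i\rangle=\|\Sigma V\|_1$. Proposition \ref{curv}(b) and the Cauchy--Schwarz inequality give $h_L(y)\ge e^{-\pi\beta/y}\|\Sigma V\|_1^2/(2n\beta)$, which is the claim.
\end{proof}

We write $c=d_\Z$. This function is nonincreasing, with $c(y)+c(1/y)=1$ and $c(1)=1/2$. For $x\ge1$, the defining series give
\begin{equation}\label{Zbounds}
1\le\frac{c(x)\Th(x)}{4\pi xe^{-\pi x}}\le1.001,\qquad
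h_\Z(x)\le8\pi^2x^2\sum_{j\ge1}j^4e^{-\pi xj^2}\le80x^2e^{-\pi x}.
\end{equation}

\section{$l$-modular Lattices with Small Successive Minima}\label{secn_main}

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$ there is an $l_0(\varepsilon)$ with the following property. If $l\ge l_0(\varepsilon)$ and $\Lambda$ is an $l$-modular lattice of any dimension $n$ with $\mu_n(\Lambda)\le(1-\varepsilon)l$, then $\Xi_l(y)<\Xi_l(y_0)$ for all $y\ne y_0$.
\end{theorem}

From now on $\Lambda$ is $l$-modular, and we drop it from the subscripts of $\Theta$, $\Sigma$, $d$ and $h$. Note that $\mu_j(\Lambda^*)=\mu_j(\Lambda)/l$, and that Equation \ref{duality} gives $d(y_0)=n/2$. We put
\[
\Phi(y)=\log\Theta(y)+\frac n4\log y,\qquad
\Psi(y)=\Phi(y)-\Phi(y_0)-\frac n2\log\Th(1/y).
\]
Then $2y\Phi'(y)=n/2-d(y)$, so $\Phi$ is nondecreasing for $y\ge y_0$.

\begin{lemma}\label{criterion}
The following statements hold.
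\begin{itemize}
\item[(a)] Let $y_0<y_1\le1$. Suppose that $h(y)>80ny^{-2}e^{-\pi/y}$ at every $y\in[y_0,y_1]$ for which $d(y)\ge nc(y)/2$. Then $\Xi_l$ is strictly decreasing on $[y_0,y_1]$.
\item[(b)] If $y\ge y_0$ and $\Psi(y)\ge0$, then $\Xi_l(y)<\Xi_l(y_0)$.
\item[(c)] If $y'\ge y$, then $\Psi(y')\ge\Psi(y)-\log\Theta(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put
\begin{equation}\label{logder}
q(y)=-2y\,\frac{\Xi_l'(y)}{\Xi_l(y)}=\frac n2\bigl(c(y)+c(ly)\bigr)-d(y).
\end{equation}
Then $q(y_0)=0$ and $2yq'(y)=h(y)-\frac n2\bigl(h_\Z(1/y)+h_\Z(ly)\bigr)$. On $[y_0,y_1]$ we have $ly\ge1/y\ge1$, so the subtracted term is at most $80ny^{-2}e^{-\pi/y}$ by Equation \ref{Zbounds}. Thus $q'>0$ at every point of this interval where $q\le0$. It follows that $q>0$ on $(y_0,y_1]$.

(b) Since $\Th(1/y)=\sqrt y\,\Th(y)$,
\[
\log\Xi_l(y_0)-\log\Xi_l(y)=\Psi(y)+n\log\Th(\sqrt l)-\frac n2\log\Th(ly)>\Psi(y).
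\]

(c) We have $\Psi(y)=\log\Theta(y)-\frac n2\log\Th(y)-\Phi(y_0)$. Now use that $\Th$ decreases and that $\Theta(y')\ge1$.
\end{proof}

Theorem \ref{diffineq} has the correct exponential rate, and it will cover all $y$ below a small constant. For $y$ of constant size its other factors lose too much, and we need a separate argument.

\begin{proposition}\label{far}
Let $0<\beta\le1$, $0<y_1<y_2$ and $\eta>0$. If $l$ is large enough in terms of these four numbers alone, then every $l$-modular lattice with $\mu_n(\Lambda^*)\le\beta$ satisfies
\[
\Phi(y)-\Phi(y_0)\ge\frac n2\log\Th(\beta/y)-\eta n\qquad(y_1\le y\le y_2).
\]
\end{proposition}

\begin{proof}
Put $T=\log\Th(\beta/y_2)$, so that the right side is less than $nT$. We choose constants in the following order.
\begin{itemize}
\item Take $\alpha\in(0,1/2)$ with $\alpha T\le\eta/4$.
\item Take $K\ge1$ such that a standard normal variable lies in $(-K,K)$ with probability at least $e^{-\eta/4}$.
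\item Take $\delta>0$ with $2\delta\le\min\{1,y_1,\eta y_1\}$ and
\begin{equation}\label{delta}
\frac\alpha2\log\frac1{2\delta}+\frac14\log y_1-\frac12\log(5K^2)\ge T.
\end{equation}
\item Put $\kappa=\eta\delta^2/(4y_2^2)$.
\item Let $l$ be so large that $4y_0\le\delta$ and $\frac\kappa2\log\frac{y_1}{4y_0}\ge T$.
\end{itemize}
Fix $y\in[y_1,y_2]$. If $d(4y_0)\le(1/2-\kappa)n$, then integrating $\Phi'$ from $4y_0$ to $y_1$ gives $\Phi(y)-\Phi(y_0)\ge nT$, and we are done. So we assume that $d$ falls by at most $\kappa n$ on $[y_0,4y_0]$.

We first show that $\Sigma$ is then close to a projection. Since $\int_{y_0}^{2y_0}h(s)\,ds/s\le2\kappa n$, there is $z_0\in[y_0,2y_0]$ with $h(z_0)\le3\kappa n$. For $\Sigma_0=\Sigma(z_0)$, Proposition \ref{curv}(a) gives
\[
\tr\Sigma_0(I-\Sigma_0)\le h(z_0)+d(z_0)-d(2z_0)\le4\kappa n.
\]
Choose $z=2^jz_0\in[\delta,2\delta)$ with $j$ a positive integer. Then $\Sigma(z)\preceq\Sigma_0$. Put $r=y/z$, so that $1/\eta\le r\le y_2/\delta$. The second derivative of $\log(1+r\lambda)$ is at least $-r^2$ on $[0,1]$, whence $\log(1+r\lambda)\le\lambda\log(1+r)+\frac12r^2\lambda(1-\lambda)$ there. Summing over the eigenvalues of $\Sigma_0$, we get
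\begin{equation}\label{detbound}
\frac12\log\det(I+r\Sigma(z))\le\frac n4\log(1+r)+r^2\kappa n\le\frac n4\log r+\frac{\eta n}2.
\end{equation}

Since $\Phi(z)\ge\Phi(y_0)$, it suffices to bound $\Phi(y)-\Phi(z)$. Let $v_1,\dots,v_n\in\Lambda^*$ be independent and of norm at most $\beta$, and put $F=(\Sigma(z)/z)^{1/2}$. Let $e_i$ be the orthonormal Gram--Schmidt basis of the sequence $Fv_i$, and let $b_i=\langle e_i,Fv_i\rangle$. Note that $b_i^2\le1/z$. Let $\mathcal I$ be the set of indices with $b_i\ge K$, and let $k$ be its size.

\textit{Suppose first that $k\le(1/2-\alpha)n$.} Lemma \ref{entropy} gives
\[
\log\Theta(z)\le\frac k2\log\frac1z+\frac n2\log(5K^2).
\]
Together with $\Theta(y)\ge1$ and Equation \ref{delta}, this yields $\Phi(y)-\Phi(z)\ge nT$.

\textit{Suppose now that $k>(1/2-\alpha)n$.} Let $\chi(u)$ be the function in Equation \ref{charfn} for $\Lambda$ and the parameter $z$. It is positive, even and $\Lambda^*$-periodic. The Hessian of $\log\chi$ at $0$ is $-2\pi F^2$, so Lemma \ref{rsd} gives $\chi(u)\ge e^{-\pi|Fu|^2}$. With $g(u)=y^{-n/2}e^{-\pi|u|^2/y}$, we have
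\[
\frac{\Theta(y)}{\Theta(z)}\ge\frac{\Theta(y+z)}{\Theta(z)}=\int_{\R^n}\chi(u)g(u)\,du.
\]
Let $N$ be the lattice generated by the $v_i$ with $i\in\mathcal I$. As in Babai's nearest plane method \cite{Bab}, consider
\[
\mathcal B=\{u:\ |\langle e_i,Fu\rangle|<K/2\text{ for all }i\in\mathcal I\}.
\]
If $v\in N$ is nonzero and $i$ is the largest index that occurs in it, then $|\langle e_i,Fv\rangle|\ge b_i\ge K$. So the translates of $\mathcal B$ by $N$ are disjoint. Moreover
\begin{equation}\label{cosh}
g(u+v)+g(-u+v)\ge2e^{-\pi|v|^2/y}g(u).
\end{equation}
Since $\mathcal B$ is symmetric, it follows that
\[
\int_{\R^n}\chi g\ge\sum_{v\in N}\int_{\mathcal B}\chi(u)g(u+v)\,du\ge\Theta_N(1/y)\int_{\mathcal B}e^{-\pi|Fu|^2}g(u)\,du.
\]
Adjoining the generators of $N$ one at a time, and summing Equation \ref{cosh} over $u$ in the lattice already built, we see that $\Theta_N(1/y)\ge\Th(\beta/y)^k$.

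The last integral is $\det(I+r\Sigma(z))^{-1/2}$ times the probability that $U\in\mathcal B$, where $U$ is a centered Gaussian vector with covariance $\frac1{2\pi}(F^2+I/y)^{-1}$. Each $\langle e_i,FU\rangle$ has variance at most $1/(2\pi)<1/4$. By \v Sid\'ak's inequality \cite{Sid}, the probability that a centered Gaussian vector lies in an intersection of symmetric slabs is at least the product of the probabilities of the slabs. So $U\in\mathcal B$ with probability at least $e^{-\eta n/4}$. Using Equation \ref{detbound}, we conclude that
\[
\Phi(y)-\Phi(z)=\log\frac{\Theta(y)}{\Theta(z)}+\frac n4\log r\ge k\log\Th(\beta/y)-\frac{3\eta n}4.
\]
Finally $k\log\Th(\beta/y)\ge\frac n2\log\Th(\beta/y)-\alpha nT$, and $\alpha T\le\eta/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\beta=1-\varepsilon$, so that $\mu_n(\Lambda^*)\le\beta$. Choose $y_1\in(0,1)$ such that $y^4e^{\pi\varepsilon/y}>80\cdot2^{17}$ for all $y\le y_1$, and let $l$ be so large that $y_0<y_1$. If $y\le y_1$ and $d(y)\ge nc(y)/2$, then $d(y)\ge n/4$, and Theorem \ref{diffineq} gives
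\[
h(y)\ge2^{-17}ny^2e^{-\pi\beta/y}>80ny^{-2}e^{-\pi/y}.
\]
By Lemma \ref{criterion}(a), $\Xi_l$ decreases strictly on $[y_0,y_1]$.

The function $\log\Th(\beta/y)-\log\Th(1/y)$ is positive and continuous, and it tends to $\frac12\log(1/\beta)$ as $y\to\infty$. It is therefore at least some $4\eta>0$ on $[y_1,\infty)$. Put $y_2=\max\{1,4/\eta^2\}$. The numbers $\beta,y_1,y_2,\eta$ depend only on $\varepsilon$. For $l\ge l_0(\varepsilon)$, Proposition \ref{far} thus gives $\Psi\ge\eta n$ on $[y_1,y_2]$. Lemma \ref{entropy} gives $\log\Theta(y_2)\le2n/\sqrt{y_2}\le\eta n$, so $\Psi\ge0$ beyond $y_2$ by Lemma \ref{criterion}(c). Lemma \ref{criterion}(b) finishes the proof.
\end{proof}

A lattice is \textit{well-rounded} if $\mu_1=\mu_n$. Such lattices are natural candidates for wiretap coding \cite{WR}. Hermite's constant is at most $1+n/4$ \cite{MH}, so every $l$-modular lattice satisfies
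\begin{equation}\label{hermite}
\mu_1(\Lambda)\le(1+n/4)\sqrt l.
\end{equation}

\begin{corollary}
For all sufficiently large $l$, the conjecture holds for every well-rounded $l$-modular lattice of dimension at most $3\sqrt l$.
\end{corollary}

\begin{proof}
For $l\ge400$, Equation \ref{hermite} gives $\mu_n\le4l/5$. Apply Theorem \ref{main}.
\end{proof}

\begin{remark}
The value of $l_0(\varepsilon)$ furnished by the proof is effective but very large. We do not know whether $\mu_n\le l$ already implies the conjecture. By Theorem \ref{example}, this would be the exact threshold for large $l$.
\end{remark}

\section{Explicit Bounds, and Lattices of Fixed Dimension}\label{secn_more}

With more symmetry, Proposition \ref{curv}(a) alone gives an explicit condition and a stronger conclusion.

\begin{theorem}\label{explicit}
Let $\Lambda\subset\R^n$ be $l$-modular. Suppose that either
\begin{itemize}
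\item[(i)] $\Lambda$ has $n$ nonzero pairwise orthogonal vectors of norm at most $l/4$, or
\item[(ii)] the automorphism group of $\Lambda$ acts irreducibly on $\R^n$, and $\mu_1(\Lambda)\le l/4$.
\end{itemize}
Then $\Xi_l$ is strictly increasing on $(0,y_0]$ and strictly decreasing on $[y_0,\infty)$. In particular, this holds whenever the automorphism group is irreducible and $l\ge(n+4)^2$.
\end{theorem}

\begin{proof}
Either hypothesis gives $\mu_n\le l/4$, so $l\ge16$ and $y_0\le1/4$. We claim that $\Sigma_{\Lambda^*}(x)\succeq c(x/4)I$ for all $x>0$. Conditioning on the coset of a sublattice $N\subset\Lambda^*$, and applying Lemma \ref{rsd} in the span of $N$, shows that $\Sigma_{\Lambda^*}(x)\succeq\Sigma_N(x)$. In case (i), let $N$ be generated by $n$ orthogonal vectors of norm at most $1/4$. In case (ii), the symmetric matrix $\Sigma_{\Lambda^*}(x)$ commutes with an irreducible group, so it is scalar, and we let $N$ be generated by a shortest vector. This proves the claim.

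By Equation \ref{duality}, and Proposition \ref{curv}(a) applied to $\Lambda^*$, the claim yields
\[
d(y)\le nc(4y),\qquad h(y)\ge c\bigl(1/(2y)\bigr)d(y).
\]
Let $y\le1/3$ and $x=1/y$. Equation \ref{Zbounds} gives $c(y)\ge1-c(3)>0.98$ and $c(x/2)\ge6.15\,xe^{-\pi x/2}$. If $d(y)\ge nc(y)/2$, we therefore have
\[
h(y)\ge3nxe^{-\pi x/2}>80nx^2e^{-\pi x},
\]
because $3e^{\pi x/2}>80x$ for $x\ge3$. So Lemma \ref{criterion}(a) applies with $y_1=1/3$.

For $y\ge1/3$ it suffices, by Equation \ref{logder}, to show that $c(4y)<c(y)/2$. We use Equation \ref{Zbounds} again. If $y\le1$, then $c(4y)\le c(4/3)<0.247<c(y)/2$. If $y\ge1$, then $c(4y)/c(y)\le5e^{-3\pi y}<1/2$.

The last assertion of the theorem follows from Equation \ref{hermite}.
\end{proof}

If the constants are allowed to depend on the dimension, only the middle successive minimum matters.

\begin{theorem}\label{fixed}
For every $n$ there are numbers $l_1(n)$ and $K(n)$ with the following property. Let $\Lambda\subset\R^n$ be $l$-modular with $l\ge l_1(n)$. If $n$ is odd, or if $n$ is even and $\mu_{n/2}(\Lambda)>K(n)$, then $\Xi_l(y)<\Xi_l(y_0)$ for all $y\ne y_0$.
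\end{theorem}

\begin{proof}
Put $m=\lfloor n/2\rfloor+1$. Let $\beta\le1/2$ be a positive number, depending only on $n$, to be fixed at the end. Banaszczyk's transference theorem \cite{Ban} says that $\mu_{n+1-m}(\Lambda)\mu_m(\Lambda^*)\le n^2$. Hence $\mu_m(\Lambda^*)\le n/\sqrt l$ for odd $n$, and $\mu_m(\Lambda^*)\le n^2/K(n)$ for even $n$. We choose $l_1(n)$ and $K(n)$ so that $\mu_m(\Lambda^*)\le\beta$ and $y_0\le\beta$. Below, $a_1,a_2,a_3$ are positive and depend on $n$ but not on $\beta$.

Let $v_1,\dots,v_m$ attain the first $m$ successive minima of $\Lambda^*$. Put $u_i=v_i/|v_i|$, and let $\Pi$ be the orthogonal projection onto their span. Minkowski's second theorem, applied to the lattice generated by the $v_i$, bounds the Gram determinant of the $u_i$ from below. Hence $\sum_iu_iu_i^t\succeq a_1\Pi$. If $d(y)\ge n/2-1/4$, then $\tr\Sigma(y)\Pi\ge d(y)-(n-m)\ge1/4$, so $\langle u_i,\Sigma(y)u_i\rangle\ge a_1/(4n)$ for some $i$. Proposition \ref{curv}(b), with this one vector, shows that
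\begin{equation}\label{fixedineq}
h(y)\ge a_2e^{-\pi\beta/y}\qquad\text{whenever }d(y)\ge n/2-1/4.
\end{equation}

Choose $y_1\le1$, depending only on $n$, such that for all $y\le y_1$ we have $nc(y)/2\ge n/2-1/4$ and $a_2e^{-\pi/(2y)}>80ny^{-2}e^{-\pi/y}$. We will take $\beta<y_1$. By Lemma \ref{criterion}(a), $\Xi_l$ decreases strictly on $[y_0,y_1]$.

Integrating Equation \ref{fixedineq} from $y=\beta$ gives $d(a_3\beta)\le n/2-1/4$, where $a_3=\exp(e^\pi/(2a_2))$. Therefore $\Phi(y_1)-\Phi(y_0)\ge\frac18\log(y_1/(a_3\beta))$. Since $\mu_1(\Lambda)\ge1$, a packing argument bounds $\Theta(y_1)$ in terms of $n$. For small enough $\beta$ we thus have $\Psi(y_1)\ge\log\Theta(y_1)$, and parts (b) and (c) of Lemma \ref{criterion} cover all $y\ge y_1$.
\end{proof}

Only finitely many integral lattices of rank $n/2$ have a basis of vectors of norm at most $K(n)$. For $l\ge l_1(n)$, every counterexample of dimension $n$ contains one of them.

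\appendices

\section{Proof of Proposition \ref{curv}}\label{app_curv}

\begin{proof}
Write $\Gamma=\sqrt{2\pi y}\,L$, $\Sigma=\Sigma_L(y)$ and $d=\tr\Sigma$. For a matrix, $|A|$ is the Hilbert--Schmidt norm. Define the smooth $2\Gamma$-periodic functions
\[
f(t)=\sum_{w\in t+2\Gamma}e^{-|w|^2/4},\qquad\phi=-2\nabla\log f,\qquad A=\nabla\phi,\qquad B=I-A.
\]
Direct differentiation shows that the distribution on $t+2\Gamma$ with weights $e^{-|w|^2/4}$ has mean $\phi(t)$ and covariance $2B(t)$. By Lemma \ref{rsd},
\begin{equation}\label{Blower}
B(t)\succeq B(0)=\Sigma_L(2y).
\end{equation}

Let $G$ be a standard Gaussian vector independent of $X$, and put $W_1=G+X$ and $W_2=G-X$. These vectors have the same class $t\in\R^n/2\Gamma$, and
\[
e^{-|G|^2/2-|X|^2/2}=e^{-|W_1|^2/4}e^{-|W_2|^2/4}.
\]
Hence $t$ has density proportional to $f^2$. Given $t$, the vectors $W_1$ and $W_2$ are independent, each with the distribution just described. In the expectations below, $\phi$, $A$ and $B$ are evaluated at this random $t$.

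Since $\nabla f^2=-\phi f^2$, integration by parts on the torus gives
\begin{equation}\label{parts}
\E\,\partial_i\psi=\E\,\phi_i\psi
\end{equation}
for every smooth periodic $\psi$. In particular,
\begin{equation}\label{means}
\E A=\E\,\phi\phi^t=\E\,W_1W_2^t=I-\Sigma.
\end{equation}
Put
\[
e=n-d=\E|\phi|^2,\qquad P=\E|A|^2-\E|\phi|^2,\qquad Q=\E\,\phi^tB\phi.
\]
We claim that
\begin{equation}\label{identity}
h_L(y)=3P+Q+\Var(\tr A).
\end{equation}

To see this, compute the variance of $\langle W_1,W_2\rangle=|G|^2-|X|^2$ directly, and also by conditioning on $t$:
\[
2n+\Var|X|^2=4\,\E|B|^2+4Q+\Var|\phi|^2.
\]
As $\E|B|^2=n-2e+\E|A|^2=d+P$, this reads
\begin{equation}\label{step1}
h_L(y)=4P+4Q+\Var|\phi|^2-2e.
\end{equation}
Next let $\omega=|\phi|^2-\tr A$. By Equation \ref{parts}, $\E\,\omega\psi=\E\langle\phi,\nabla\psi\rangle$ for smooth periodic $\psi$. Thus $\E\,\omega=0$ and
\[
\E\,\omega|\phi|^2=2\,\E\,\phi^tA\phi=2(e-Q).
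\]
Because $A$ is a Hessian, $\partial_iA_{jj}=\partial_jA_{ij}$, so Equation \ref{parts} also gives
\[
\E\,\omega\tr A=\sum_{i,j}\E\,\phi_i\,\partial_jA_{ij}=\E\,\phi^tA\phi-\E|A|^2=-Q-P.
\]
Therefore
\[
\Var|\phi|^2-\Var(\tr A)=\E\,\omega\bigl(|\phi|^2+\tr A\bigr)=2e-3Q-P.
\]
Substituting this in Equation \ref{step1} proves Equation \ref{identity}.

We now bound $P$. For fixed $x\in\Gamma$, the map $g\mapsto\phi(x+g)$ is odd, since $\phi$ is odd and has period $2x$. Its Hermite expansion thus involves only odd degrees. By Gaussian integration by parts, its part of degree one is $A_xg$, where $A_x=\E\,A(x+G)$. A part of degree $k$ with squared $L^2$-norm $s$ contributes $ks$ to the mean square of the gradient. Since $k-1\ge2$ for $k\ge3$, averaging over $x$ gives
\begin{equation}\label{poincare}
P\ge2\,\E|Y|^2,\qquad\text{where }Y=\phi(X+G)-A_XG.
\end{equation}

Part (a) follows. Indeed, Equations \ref{Blower} and \ref{means} give $\Sigma=\E B\succeq\Sigma_L(2y)$ and
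\[
h_L(y)\ge Q\ge\E\,\phi^t\Sigma_L(2y)\phi=\tr\bigl[\Sigma_L(2y)(I-\Sigma)\bigr].
\]

For part (b), let $v\in\Gamma$ be nonzero and put $u=v/|v|$. Let $b$ be the least positive integer multiple of $|v|$ that is at least $1$, so that either $b=|v|$ or $1\le b<2$. Let $\gamma$ be the standard normal density, let $\iota$ be the indicator function of $[-1/b,1/b]$, and put
\[
\xi=\frac{\iota(s-b)-\iota(s+b)}{\gamma(s)},\qquad s=\langle u,G\rangle.
\]
On each line parallel to $u$, the function $\phi$ has period $2b$. Hence $\E\,\xi\,\phi(X+G)=0$. Also $\E\,\xi G=4u$ and $\E A_X=I-\Sigma$, so that
\[
\E\,\xi Y=-4(I-\Sigma)u.
\]
Furthermore,
\[
\E\,\xi^2\le\frac{4\sqrt{2\pi}}b\,e^{(b+1/b)^2/2}\le\frac{45}b\,e^{b^2/2}\le192\,e^{|v|^2/2},
\]
where in the case $1\le b<2$ we used $e^{b^2/2}/b\le e^2/2$. By the Cauchy--Schwarz inequality, for each $i$,
\[
\E\langle e_i,Y\rangle^2\ge\frac1{12}\,e^{-|v|^2/2}\langle e_i,(I-\Sigma)u\rangle^2.
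\]

Now let $v_1,\dots,v_m$ be nonzero vectors of $L$ of norm at most $\beta$, and take $v=\sqrt{2\pi y}\,v_i$ in the $i$th inequality. Equations \ref{identity} and \ref{poincare} give $h_L(y)\ge6\,\E|Y|^2$. As the $e_i$ are orthonormal,
\[
h_L(y)\ge\frac12\,e^{-\pi\beta y}\sum_{i=1}^m\frac{\langle e_i,(I-\Sigma_L(y))v_i\rangle^2}{|v_i|^2}.
\]
Replacing $(L,y)$ by $(L^*,1/y)$ and using Equation \ref{duality}, we obtain part (b).
\end{proof}

\section{Proof of Lemma \ref{entropy}}\label{app_entropy}

\begin{proof}
The left side is the Shannon entropy $H(x)$, with natural logarithms, of the random lattice point $x=X/\sqrt{2\pi y}$. The integers $k_i=\langle v_i,x\rangle$ determine $x$, so
\[
H(x)=\sum_iH(k_i\mid k_1,\dots,k_{i-1}).
\]
We have $\E\,k_ik_j=v_i^t\Sigma_L(y)v_j/(2\pi y)$. Hence the best linear predictor $\hat k_i$ of $k_i$ from $k_1,\dots,k_{i-1}$ has mean square error $\sigma_i^2=b_i^2/(2\pi)$.

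An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log\bigl(2\pi e(\sigma^2+1/12)\bigr)$. This standard bound follows by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian. Applied conditionally, together with Jensen's inequality, it bounds the $i$th term by
\[
\frac12\log(eb_i^2+\pi e/6)\le\frac12\log(3b_i^2+2).
\]

For the other bound, let $j$ be $k_i$ minus an integer nearest to $\hat k_i$. Then $|j|\le2|k_i-\hat k_i|$, and the $i$th term is at most $H(j)$. Let $p_a$ be the probability that $j=a$. We use $-p\log p\le1-p$ for $a=0$, and $-p\log p\le\frac2e\sqrt p$ for $a\ne0$. By the Cauchy--Schwarz inequality and $\sum_{a\ne0}a^{-2}=\pi^2/3$,
\[
H(j)\le\Bigl(1+\frac{2\pi}{e\sqrt3}\Bigr)\sqrt{\E j^2}\le5\sigma_i\le2b_i.\qedhere
\]
\end{proof}

\end{document}
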